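# A Roberts theorem for networks of public choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a market for inter-area reserve exchange, each area values only its own tie-lines, so Roberts' characterization of truthful mechanisms does not apply. We prove a counterpart for deterministic, truthful, individually rational mechanisms that accept all continuous local valuations. Suppose that, at a single bid profile, the network is connected by links whose two ends can jointly reach at least three levels. Then the mechanism is an affine maximizer at every profile, up to ties. Neither non-bossiness nor independence of irrelevant alternatives is assumed. On connected networks with at least three independently selectable levels per link, adding unanimity leaves only weighted Groves mechanisms.

## 1. Introduction

Exchanging reserves between European control areas requires that a share of each tie-line be withheld from the day-ahead energy market. Karaca, Delikaraoglou, and Kamgarpour [1] propose to set these shares by an auction in which each area bids a function of the shares on its own tie-lines. They call this structure a network of public choices. Having fixed the efficient allocation rule, they show that Groves payments are truthful but cannot always balance the budget. They then give up exact truthfulness in favor of least core selecting payments.

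This leaves open which other allocation rules can be made truthful. One might expect the network to help. An area is indifferent to most of the allocation, so its bid could perhaps set prices on distant links without affecting its own incentives. Regions could perhaps be cleared separately. The same question arises whenever participants value overlapping parts of a joint decision, as in trading networks [2].

When every participant can have any valuation over a finite set of outcomes, the answer is Roberts' theorem [3]: a truthful rule with at least three outcomes maximizes a weighted sum of the bids plus a fixed offset. Carbajal, McLennan, and Tourky [4] extend this to continuous valuations, still defined on the whole outcome. With local valuations, a participant can be *bossy*, changing what others receive without changing what it receives. The closest results for many participants exclude this by assumption. Lavi, Mu'alem, and Nisan [5] impose independence of irrelevant alternatives on combinatorial auctions. Nath and Sen [6] impose non-bossiness on selfish valuations and show that their theorem fails without it. Useful truthful rules that are not affine maximizers do exist, both in multi-unit auctions [7] and for allocating the edges of a graph [8]. To our knowledge, no earlier characterization covers networks of public choices.

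This paper gives one for deterministic mechanisms that accept all continuous bids. Call a link *negotiable* if its two ends can reach at least three levels on it while the other bids stay fixed. We prove that a truthful, individually rational mechanism is an affine maximizer, up to ties, on every set of areas connected by negotiable links. Negotiability is needed at one profile only, and nothing is assumed about bossiness.

We then consider connected networks with at least three independently selectable levels per link. Here a truthful, individually rational mechanism that respects unanimous bids must be a weighted Groves mechanism. It can run a deficit arbitrarily close to $n-1$ times the attainable gain, where $n$ is the number of areas. It cannot be cleared region by region, and in general it is NP-hard to run. On the same networks, any truthful mechanism that secures a fixed fraction of the attainable gain is an affine maximizer up to ties, even without individual rationality.

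## 2. Truthful mechanisms on a network

### 2.1. Market framework

Let $(A,E)$ be a finite simple graph of areas and links, with $|A|\ge2$. The feasible allocations form a compact metric space $\mathbb S$, which contains a default $\chi'$. Area $a$ cares about an allocation $\chi$ only through its *view* $\chi_a$. The view is a continuous function of $\chi$ whose range is a compact metric space $X_a$. Each link $e=(a,c)$ has a *level* $\chi_e\in[0,1]$, which is a continuous function of $\chi_a$ and also of $\chi_c$. For $S\subseteq A$, let $X_S=\{(\chi_a)_{a\in S}:\chi\in\mathbb S\}$. All metrics are denoted by $d$.

In reserve exchange, $\mathbb S\subseteq[0,1]^E$ encodes the regulatory constraints, and $\chi_a$ lists the levels of the links incident to $a$. If, in addition, $\mathbb S=\prod_e L_e$ for compact level sets $L_e$, we speak of a *product market*. The general formulation also allows decisions shared by many participants, or valued by only one.

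Any continuous function $b_a:X_a\to\mathbb R$ is a possible valuation and an admissible bid. A *mechanism* maps each profile $\mathcal B=\{b_a\}_{a\in A}$ to an allocation $\chi^*(\mathcal B)\in\mathbb S$ and payments $p_a(\mathcal B)\in\mathbb R$. No regularity of these maps is assumed. The revealed utility of area $a$ is
$$U_a(\mathcal B)=b_a(\chi^*_a(\mathcal B))-p_a(\mathcal B).$$

In [1], bids are normalized by $b_a(\chi'_a)=0$. A mechanism on normalized bids extends to ours by subtracting this constant from each bid. If a mechanism also accepts discontinuous bids or bids with restricted domains, as in [1], our results describe its restriction to continuous bids on $X_a$. On a finite grid, every function is continuous.

**Definition 1 (Incentive compatibility).** A mechanism is dominant-strategy incentive-compatible (DSIC), or truthful, if $U_a(\mathcal B)\ge b_a(\chi_a^*(\hat b_a,\mathcal B_{-a}))-p_a(\hat b_a,\mathcal B_{-a})$ for all $a$, $\mathcal B$, and $\hat b_a$.

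**Definition 2 (Individual rationality and veto).** A mechanism is individually rational if $U_a(\mathcal B)\ge b_a(\chi'_a)$ for all $a$ and $\mathcal B$. It has the veto property if, for all $a$ and $\mathcal B_{-a}$, some bid of $a$ yields $\chi_a^*=\chi'_a$.

For DSIC mechanisms, individual rationality implies the veto property, by Lemma 1 below.

**Definition 3 (Negotiable link).** A link $e=(a,c)$ is negotiable at $\mathcal B$ if $\chi_e^*$ takes at least three values as $b_a$ and $b_c$ vary and the other bids stay as in $\mathcal B$.

Under the veto property, a link that is not negotiable offers its two ends at most one alternative to the default level.

**Definition 4 (Affine mechanism).** Fix the bids outside a nonempty set $S\subseteq A$ as in $\mathcal B$. A mechanism is affine on $S$ at $\mathcal B$ if there are weights $\lambda_a>0$, an upper semicontinuous offset $\kappa:X_S\to[-\infty,\infty)$, and real functions $h_a$ with the following property. Let
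$$W(\mathcal B_S)=\max_{x\in X_S}\Big[\sum_{a\in S}\lambda_ab_a(x_a)+\kappa(x)\Big].\tag{1}$$
For all bids $\mathcal B_S$ and all $a\in S$, the view $\chi_a^*$ is the $a$-component of a maximizer in (1), and
$$p_a=b_a(\chi_a^*)-\big(W(\mathcal B_S)-h_a(\mathcal B_{S\setminus a})\big)/\lambda_a.\tag{2}$$
For $S=A$, we simply call the mechanism *affine*. If, in addition, $\kappa=0$, we call it a *weighted Groves mechanism*.

An affine mechanism selects the maximizer in (1) whenever it is unique. For finite $\mathbb S$, uniqueness holds outside finitely many hyperplanes of profiles. At a tie, different areas may receive their views from different maximizers, and Section 3 shows that this cannot be excluded. Every affine mechanism is DSIC. Indeed, under any bid, $\lambda_a$ times the true utility of $a$ equals the objective in (1), with the true valuation of $a$, at some $x\in X_A$, minus $h_a$.

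### 2.2. The characterization

**Theorem 1.** *Consider a DSIC mechanism with the veto property, for instance an individually rational one. If the links within $S\subseteq A$ that are negotiable at $\mathcal B$ connect $S$, then the mechanism is affine on $S$ at $\mathcal B$. In particular, if the negotiable links connect $A$ at one profile, then the mechanism is affine.*

The proof rests on three lemmas and two elementary facts. In these facts, $g:Y\to[-\infty,\infty)$ is upper semicontinuous on a compact metric space.

**(F1)** If continuous functions $\phi_k$ decrease pointwise to $\phi$, then $\max(\phi_k+g)\to\max(\phi+g)$. Moreover, every limit point of maximizers of $\phi_k+g$ maximizes $\phi+g$.

**(F2)** If $Y$ is a closed subset of a finite product of compact metric spaces and $g(y)$ is finite, then $y$ is the unique maximizer of $\phi+g$ for some sum $\phi$ of continuous functions of the separate coordinates.

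Taking $\phi_k(x)=-k\sum_a d(x_a,y_a)$ in (F1) recovers $g(y)$. Hence $W$ and the weights determine the offset in (1). We also apply (F1) to the *two-peak functions*
$$\max\{-k\,d(\cdot,y),\ t-k\,d(\cdot,y')\},\qquad y\ne y'.$$
They decrease to $0$ at $y$, to $t$ at $y'$, and to $-\infty$ elsewhere.

Given $\mathcal B_{-a}$, define the *menu* of area $a$ by
$$g_a(y)=\inf_{b_a}\,[U_a(b_a,\mathcal B_{-a})-b_a(y)],\qquad y\in X_a.$$
Thus $-g_a(y)$ is the price of the view $y$. We call $y$ an *option* if $g_a(y)>-\infty$.

**Lemma 1.** *For a DSIC mechanism, the following hold.*

*(i) The menu is upper semicontinuous, and $U_a=\max(b_a+g_a)$, with the maximum attained at $\chi_a^*$. The options are exactly the views that $a$ can obtain. Individual rationality is equivalent to $g_a(\chi'_a)\ge0$ for all $a$ and $\mathcal B_{-a}$.*

*(ii) The mechanism is affine on $S$ at $\mathcal B$ if and only if it has a potential there. This means positive weights $\lambda_a$ and a real function $W(\mathcal B_S)$ such that $\lambda_aU_a-W$ is independent of $b_a$ for each $a\in S$. In that case, $W$ has the form (1), and*
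$$\lambda_ag_a(y)=\max_{x\in X_S:\,x_a=y}\Big[\sum_{j\in S\setminus a}\lambda_jb_j(x_j)+\kappa(x)\Big]-h_a(\mathcal B_{S\setminus a}).\tag{3}$$
*In particular, the options of the areas in $S$ do not depend on $\mathcal B_S$.*

Part (i) is the taxation principle. Part (ii) combines the potential approach of [9] with a max-plus kernel representation of the kind studied in [10]. Appendix A proves the lemma and the two facts.

For a continuous $\eta:[0,1]\to\mathbb R$, write $\eta_e$ for the function $y\mapsto\eta(y_e)$ on the views of either end of $e$. A statement about a bid holds *at level $s$* if it holds on $\{y:y_e=s\}$. A function $D(v,w)$ is *separable* if it has the form $P(v)+Q(w)$. Equivalently, all its mixed differences
$$D(v,w)-D(v',w)-D(v,w')+D(v',w')$$
vanish.

**Lemma 2.** *Consider a DSIC mechanism with the veto property. If $e=(a,c)$ is negotiable at $\mathcal B$, then the mechanism is affine on $\{a,c\}$ at $\mathcal B$. Moreover, the options of each end cover at least three levels of $e$.*

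*Proof.* Fix the other bids. Write $v$ for the bid of $a$, $w$ for the bid of $c$, and $g^v$ for the menu of $c$.

*Step 1: comparing menus.* Say that the move from $v$ to $v'$ *favors* level $s$ over level $s'\neq s$ if $(v'-v)(y)>(v'-v)(y')$ whenever $y_e=s$ and $y'_e=s'$. We claim that then, for all $z,z'\in X_c$ with levels $s,s'$,
$$g^{v'}(z)+g^v(z')\ge g^v(z)+g^{v'}(z').\tag{4}$$
Otherwise the right side is finite, and some real $t$ satisfies
$$g^{v'}(z)-g^{v'}(z')<t<g^v(z)-g^v(z').$$
Let $c$ bid the two-peak functions with heights $0$ at $z$ and $t$ at $z'$. By (F1), its view tends to $z$ against $v$ and to $z'$ against $v'$. Along a subsequence, the corresponding views $y_k,y'_k$ of $a$ therefore converge to views with levels $s,s'$. Adding the two incentive constraints of $a$ gives $(v'-v)(y'_k)\ge(v'-v)(y_k)$. In the limit, this contradicts the assumption that the move favors $s$.

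Inequality (4) yields a *transfer rule*. If the move favors $z_e$ over $z'_e$, the view $z$ is an option before the move, and $z'$ is an option after it, then $z$ is an option after it.

*Step 2: the options are constant.* Suppose $z^0$ is an option under every bid of $a$, while $z$ and $z'$ are options under bids $v^1$ and $v^2$, respectively. Suppose their levels $s_0,s,s'$ are distinct. We show that $z$ is an option under an arbitrary bid $v$.

Let $v[t,t']=v+\eta_e$, where $\eta$ takes the values $0,t,t'$ at $s_0,s,s'$. Choose $M>1$ larger than the oscillations of $v-v^1$ and $v-v^2$. By transfer against $z^0$, the view $z$ is an option under $v[t,t']$ whenever $t\ge M$. Likewise, $z'$ is an option whenever $t'\ge M$. The move from $v[M,3M]$ to $v[-1,M]$ favors $s$ over $s'$, so $z$ is an option under $v[-1,M]$. The move from there to $v$ favors $s$ over $s_0$, so $z$ is an option under $v$.

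The default view is always an option, and at least two other levels can be reached. Taking $z^0=\chi'_c$ shows that any option with a nondefault level is an option under every $v$. For an option with the default level, take $z^0,z'$ at two distinct nondefault levels. Thus the options of $c$ do not depend on $v$. By symmetry, those of $a$ do not depend on $w$. Both sets of options cover exactly the set $\Lambda$ of reachable levels, and $|\Lambda|\ge3$.

*Step 3: the menu responds linearly.* Fix $v$ and options $z^1,z^2,z^3$ with distinct levels $s_1,s_2,s_3$. For $k\neq l$, put
$$\Delta_{kl}(\eta)=g^{v+\eta_e}(z^k)-g^{v+\eta_e}(z^l).$$
By (4), a strict increase of $\eta(s_k)-\eta(s_l)$ cannot decrease $\Delta_{kl}(\eta)$, however the rest of $\eta$ changes. Hence
$$\varphi_{kl}(t)=\inf\{\Delta_{kl}(\eta):\eta(s_k)-\eta(s_l)>t\}$$
is finite and nondecreasing. It is the limit of $\Delta_{kl}$ along any sequence for which $\eta(s_k)-\eta(s_l)$ strictly decreases to $t$.

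Since $\Delta_{13}=\Delta_{12}+\Delta_{23}$, we obtain
$$\varphi_{13}(t+t')=\varphi_{12}(t)+\varphi_{23}(t').$$
These three functions, minus their values at $0$, thus coincide and are additive. Being nondecreasing, they equal $\rho t$ for some $\rho\ge0$. If $\eta(s_k)-\eta(s_l)=t$, then $\varphi_{kl}(t-\varepsilon)\le\Delta_{kl}(\eta)\le\varphi_{kl}(t)$ for all $\varepsilon>0$. Therefore $\Delta_{kl}(\eta)=\varphi_{kl}(t)$.

So every pair of options with distinct levels has a slope, and the pairs in such a triple share it. Two pairs with a common member also share it, by passing through an option at a third level if necessary. Any two pairs both meet a third pair. There is consequently a single slope $\rho$, and
$$g^{v+\eta_e}=g^v+\rho\,\eta_e+\text{constant}.\tag{5}$$

This slope does not depend on $v$. Given $v,v'$, take $\eta(s_1)=1$ and $\eta(s_2)=0$, and let $C$ exceed the oscillation of $v'-v$. For every $t\in\mathbb R$, the move from $v+t\eta_e$ to $v'+(t+C)\eta_e$ favors $s_1$ over $s_2$. By (4) and (5), $t(\rho(v')-\rho(v))$ is bounded below on $\mathbb R$. Hence the slopes agree.

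Moreover, $\rho>0$. By (F2), some $w$ makes $z^1$ the unique maximizer of $w+g^v$. If $\rho=0$, then the level selected at $(v+\eta_e,w)$ is $s_1$ for every $\eta$. But $a$ has an option at level $s_2$, and prefers it to every view at level $s_1$ when $\eta(s_2)-\eta(s_1)$ is large.

*Step 4: the potential.* Given $(v,w)$, let $m_a(s)$ be the maximum of $v+g_a$ at level $s$, and let $m_c(s)$ be that of $w+g^v$. These functions are upper semicontinuous on $[0,1]$ and finite exactly on $\Lambda$. By (5), the level selected at $(v+\eta_e,w)$ maximizes both $m_a+\eta$ and $m_c/\rho+\eta$.

Suppose $m_a(s)-m_a(s')\ne(m_c(s)-m_c(s'))/\rho$ for some $s,s'\in\Lambda$. Take two-peak functions $\eta$ with heights $0$ at $s$ and $t$ at $s'$, where $t$ lies strictly between these two numbers. The two limit problems have different unique maximizers, contradicting (F1). Hence $\rho m_a-m_c$ is constant on $\Lambda$. Taking maxima gives
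$$D(v,w):=\rho U_a-U_c=\rho m_a(s)-m_c(s)\qquad\text{for every }s\in\Lambda.$$

The term $m_a(s)$ depends on $v$ only at level $s$, and $m_c(s)$ depends on $w$ only at level $s$. So a mixed difference of $D$ is zero if both increments vanish at a common level in $\Lambda$.

Choose continuous $\theta^1,\theta^2,\theta^3$ that sum to $1$, with $\theta^k(s_l)=0$ for $k\ne l$. Split arbitrary increments of $v$ and $w$ into three parts each by multiplying them by the functions $\theta^k_e$. The mixed difference telescopes into nine terms. In each term, both increments vanish at a common level among $s_1,s_2,s_3$. Thus $D=P(v)+Q(w)$, and $\rho U_a-Q(w)=U_c+P(v)$ is a potential. Lemma 1 completes the proof. ∎

The next lemma will connect two areas that need not share any decision. Call a real function $\Phi$ of a bid *max-linear with weight* $\alpha>0$ if
$$\Phi(v\vee v')=\max\{\Phi(v),\Phi(v')\},\qquad \Phi(v+t)=\Phi(v)+\alpha t,$$
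where $\vee$ is the pointwise maximum and $t\in\mathbb R$.

**Lemma 3.** *Let $\mathcal V,\mathcal W$ be sets of bids closed under $\vee$ and under adding constants. Suppose $H:\mathcal V\times\mathcal W\to\mathbb R$ is max-linear in $v$ with a fixed weight $\alpha$, and $-H$ is max-linear in $w$ with a fixed weight $\beta$. Then $H$ is separable.*

*Proof.* Take $v^1,v^2\in\mathcal V$ and $w^1,w^2\in\mathcal W$, and denote the mixed difference by $2\delta$. Adding constants to these bids shifts the rows and columns of the matrix $(H(v^k,w^l))$ arbitrarily. We may therefore assume that it equals $\begin{pmatrix}\delta&0\\0&\delta\end{pmatrix}$. Expanding $H(v^1\vee v^2,w^1\vee w^2)$ in the two possible orders gives
$$\min\{\delta,0\}=\max_k\min_lH(v^k,w^l)=\min_l\max_kH(v^k,w^l)=\max\{\delta,0\}.$$
Hence $\delta=0$. ∎

*Proof of Theorem 1.* Fix the bids outside $S$. Let $T$ be a spanning tree of $S$ whose links are negotiable at $\mathcal B$. We use induction on $|S|$, over all sets and profiles. For one area, $U_a$ is a potential. For two, Lemma 2 applies. Assume $|S|\ge3$.

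*Step 1: negotiability persists.* Consider a profile at which every link of $T$ is negotiable, and let one area $k\in S$ change its bid. For a link $e$ of $T$, let $S'$ be the component of $T-e$ containing $k$, and let $a$ be the end of $e$ in $S'$. By induction, the mechanism is affine on $S'$ at this profile. The change therefore leaves the options of $a$ intact. They cover three levels of $e$ by Lemma 2, so $e$ remains negotiable. Changing one bid at a time shows that all links of $T$ are negotiable for every $\mathcal B_S$.

*Step 2: two partial potentials.* Choose two leaves $i,j$ of $T$, and write $v,w$ for their bids. The set $I=S\setminus\{i,j\}$ is nonempty and connected in $T$. Let $e$ and $f$ be the links of $T$ joining $i$ and $j$, respectively, to $I$.

By Step 1 and induction, for every $w$ there is a potential $W^w(\mathcal B_I,v)$ on $I\cup\{i\}$. For every $v$, there is a potential $\widetilde W^v(\mathcal B_I,w)$ on $I\cup\{j\}$. Scale them so that one fixed area of $I$ has weight $1$. Denote their offsets by $\kappa^w,\widetilde\kappa^v$, and the weights of $i,j$ by $\alpha(w),\beta(v)$.

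Consider a link $\ell=(a,c)$ of $T$ within $I$. By (3), adding $\eta_\ell$ to $b_a$ adds $(\lambda_a/\lambda_c)\eta_\ell$ and a constant to the menu of $c$. Since $c$ has options at different levels of $\ell$, this determines the ratio of the weights. Thus $W^w$ and $\widetilde W^v$ have the same weights on $I$ for every pair $(v,w)$, and these weights are constants.

It follows that $W^w-\widetilde W^v$ does not depend on any bid in $I$. Denote it by $D(v,w)$. For $y\in X_I$, define
$$
\begin{aligned}
F_y(v,w)&=\max\{\alpha(w)v(x_i)+\kappa^w(x):x\in X_{I\cup\{i\}},\ x_I=y\},\\
G_y(v,w)&=\max\{\beta(v)w(x_j)+\widetilde\kappa^v(x):x\in X_{I\cup\{j\}},\ x_I=y\}.
\end{aligned}
$$
These are upper semicontinuous in $y$. They are the offsets of the two potentials viewed as functions of $\mathcal B_I$. Uniqueness of offsets gives
$$F_y(v,w)=G_y(v,w)+D(v,w)\qquad\text{for all }y\in X_I.\tag{6}$$

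Let $R$ be the set of $y$ at which these quantities are finite. The definition of $F$ shows that $R$ does not depend on $v$, and that of $G$ shows that it does not depend on $w$. By (3), the options of each area in $I$ are its components of the points of $R$. By Lemma 2, $R$ therefore realizes at least three levels of $e$ and at least three levels of $f$.

For $y\in R$, the function $F_y$ is max-linear in $v$ with weight $\alpha(w)$, and
$$F_y(v',w)=F_y(v,w)+\alpha(w)t\quad\text{if }v'-v=t\text{ at level }y_e.\tag{7}$$
The symmetric statements hold for $G_y$, with $w$, $\beta(v)$, and $y_f$.

*Step 3: the weights of the leaves are constant.* Choose $y^1,y^2\in R$ with $y^1_f\ne y^2_f$. Then choose $y^3\in R$ with $y^3_e\notin\{y^1_e,y^2_e\}$. By (6), we may define
$$\Gamma_{kl}=F_{y^k}-F_{y^l}=G_{y^k}-G_{y^l}.$$
Take $\eta$ equal to $1$ at $y_e^3$ and to $0$ at $y_e^1,y_e^2$, and put $v_t=v+t\eta_e$. By (7), $\Gamma_{12}(v_t,\cdot)$ does not depend on $t$. If $\theta(y^1_f)=1$ and $\theta(y^2_f)=0$, then the counterpart of (7) for $G$ gives
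$$\beta(v_t)=\Gamma_{12}(v_t,w+\theta_f)-\Gamma_{12}(v_t,w)=\beta(v).$$

For any $w,w'$, the definition of $G$ now yields
$$|\Gamma_{31}(v_t,w)-\Gamma_{31}(v_t,w')|\le2\beta(v)\|w-w'\|_\infty\qquad\text{for all }t.$$
By (7), the expression inside the absolute value is a constant plus $t(\alpha(w)-\alpha(w'))$. Hence $\alpha$ is constant. By symmetry, so is $\beta$.

*Step 4: the potentials can be joined.* Fix $y,y'\in R$ and bids $v^0,w^0$. Let $\mathcal V$ consist of the bids $v$ for which $v-v^0$ is constant at level $y_e$. Let $\mathcal W$ consist of the bids $w$ for which $w-w^0$ is constant at level $y'_f$. Both sets are closed under $\vee$ and under adding constants.

By (7) and Step 3, $F_y$ and $G_{y'}$ are separable on $\mathcal V\times\mathcal W$. On this set, (6) gives
$$F_{y'}+G_y=F_y+G_{y'}=P_0(v)+Q_0(w)$$
for some functions $P_0,Q_0$. Consider
$$H=F_{y'}-Q_0(w)=P_0(v)-G_y.$$
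The first expression shows that $H$ is max-linear in $v$. The second shows that $-H$ is max-linear in $w$. By Lemma 3, $H$ is separable on $\mathcal V\times\mathcal W$. Hence so are $G_y$ and $D=F_y-G_y$.

A mixed difference of $D$ therefore vanishes whenever $v,v'$ agree at some level of $e$ realized in $R$, and $w,w'$ agree at some level of $f$ realized in $R$. For arbitrary $v,v'$, insert an intermediate bid $\theta_ev+(1-\theta_e)v'$, with $\theta$ equal to $1$ at one such level and to $0$ at another. Do the same for $w,w'$. This splits any mixed difference into four that vanish.

Thus $D=P(v)+Q(w)$ for all bids, and
$$W=W^w(\mathcal B_I,v)-Q(w)=\widetilde W^v(\mathcal B_I,w)+P(v)$$
is a potential on $S$. The first expression verifies this for the areas in $I\cup\{i\}$, and the second for $j$. Lemma 1 completes the induction. ∎

The functional equation in Lemma 2 is a familiar ingredient of proofs of Roberts' theorem, and an induction based on prices appears in [11]. In that setting, everyone distinguishes the same outcomes. Here, the ends of a link also care about separate decisions, and the leaves $i,j$ may share none. Lemma 3 takes the place of a non-bossiness assumption: a failure of the two potentials to fit would produce a game of matching pennies with a pure saddle point.

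The hypothesis on negotiability is also necessary when the graph is connected and every link takes at least three levels in the range of the mechanism. If such a mechanism is affine, its options are constant, so every link is negotiable at every profile.

### 2.3. Consequences for market design

Weak performance requirements already imply negotiability.

**Definition 5 (Unanimity).** A mechanism is unanimous if the following holds for all $\chi\in\mathbb S$. Whenever $\chi_a$ is the unique maximizer of $b_a$ for every $a$, we have $\chi_a^*=\chi_a$ for every $a$.

Unanimity imposes nothing once two neighbors disagree about their link. Nevertheless, it determines the market up to weights, ties, and the Groves terms $h_a$.

**Theorem 2.** *Consider a product market on a connected graph with at least three levels per link. A mechanism is DSIC, individually rational, and unanimous if and only if it is a weighted Groves mechanism with*
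$$h_a(\mathcal B_{-a})\le\max\Big\{\sum_{j\ne a}\lambda_jb_j(\chi_j):\chi\in\mathbb S,\ \chi_a=\chi'_a\Big\}\quad\text{for all }a,\ \mathcal B_{-a}.\tag{8}$$

*Proof.* Suppose the three properties hold, and let every area bid $-d(\cdot,\chi'_a)$. Let $\chi$ differ from $\chi'$ only on $e=(a,c)$. By unanimity, the two ends obtain $\chi$ by bidding $-d(\cdot,\chi_a)$ and $-d(\cdot,\chi_c)$. Every link is thus negotiable, and the mechanism is affine by Theorem 1.

Now fix any $\chi$, and let each area bid $-t_ad(\cdot,\chi_a)$ with $t_a>0$. By unanimity, $U_a=g_a(\chi_a)$, which does not depend on $t_a$. So $W$ does not depend on any $t_a$. As all $t_a$ tend to infinity, $W$ tends to the offset of $\chi$, by (F1). As they tend to zero, $W$ tends to $\max\kappa$. Hence $\kappa$ is constant and can be absorbed into the functions $h_a$. By (3), condition (8) says exactly that $g_a(\chi'_a)\ge0$.

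Conversely, a weighted Groves mechanism is DSIC, and (8) makes it individually rational by the same equivalence. It is unanimous because a common unique favorite is the unique maximizer in (1). ∎

With equal weights and equality in (8), we recover the Vickrey-Clarke-Groves (VCG) payments of [1]. The classical uniqueness theorem for Groves payments [12] assumes an efficient allocation rule. Theorem 2 derives the allocation rule as well.

**Corollary 1.** *In the setting of Theorem 2, consider DSIC, individually rational, and unanimous mechanisms.*

*(i) For each such mechanism and each $\varepsilon>0$, some normalized profile has maximum total bid $1$ and a deficit of at least $|A|-1-\varepsilon$.*

*(ii) For each such mechanism and each area, there is a profile at which a change of that area's bid changes the level of every link.*

*(iii) Given one such mechanism for every connected cubic graph with three levels per link, computing the allocation is NP-hard, even for bids with values in $\{0,1\}$.*

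*Proof.* Choose $\chi^\circ$ with a nondefault level on every link, and an area $k$. For large $m$, the bids
$$b_a=\max\{\mathbf 1_{a=k}-m\,d(\cdot,\chi_a^\circ),\ -m\,d(\cdot,\chi'_a)\}$$
are normalized, and their maximum total is $1$. By connectivity, an allocation giving every area either $\chi_a^\circ$ or $\chi'_a$ must be $\chi^\circ$ or $\chi'$. Hence $\chi^\circ$ is the unique weighted maximizer, and $W=\lambda_k$. If $k$ bids $-d(\cdot,\chi'_k)$ instead, the unique maximizer is $\chi'$. This proves (ii).

By the same observation and (F1), the right side of (8) tends to $0$ as $m\to\infty$. Choosing $k$ with the largest weight gives $U_a\ge1-o(1)$ for every $a$. Thus $\sum_ap_a\le1-|A|+o(1)$, which proves (i).

For (iii), let each area bid $1$ if its three links have distinct levels, and $0$ otherwise. If the graph has a proper 3-edge-coloring, then for any positive weights the maximizers are exactly these colorings. Every area receives its view of one of them, so $\chi^*$ is itself a proper coloring. Deciding whether a cubic graph has such a coloring is NP-complete [13]. ∎

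The factor in (i) is tight. For normalized bids with maximum total $V$, the VCG mechanism has $U_a\le V$, so its deficit is at most $(|A|-1)V$.

The hardness in (iii) arises only when all three properties are combined. On finite level sets, any two can be achieved in time polynomial in the size of the bid tables, without payments. Always choosing the default is DSIC and individually rational. Choosing the unanimous allocation when it exists, and the default otherwise, is individually rational and unanimous. Letting the areas set their still undecided links in a fixed order is DSIC and unanimous. Nisan and Ronen [14] prove a related hardness result for combinatorial auctions within the class of VCG-based mechanisms.

A welfare guarantee can replace both unanimity and individual rationality. Define the *gain* of $\chi$ as $\sum_a[b_a(\chi_a)-b_a(\chi'_a)]$. The next result holds in the general framework of Section 2.1.

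**Corollary 2.** *Consider a DSIC mechanism.*

*(i) Suppose the graph is connected and every link takes at least three levels on $\mathbb S$. Suppose also that, for fixed $\gamma>0$ and $C\ge0$, the gain of $\chi^*$ is always at least $\gamma$ times the maximum gain, minus $C$. Then the mechanism is affine.*

*(ii) If the mechanism is individually rational and its deficit is bounded over all profiles, then no link is negotiable at any profile.*

The proof is in Appendix B. Part (i) contrasts with multi-unit auctions, where truthful rules that are not affine maximizers come arbitrarily close to efficiency [7]. Part (ii) is in the spirit of the posted-price theorem for bilateral trade [15]. It shows what an exactly truthful alternative to least core selecting payments would cost. To keep individual rationality and budget balance, it could offer the two ends of a tie-line at most one new share, which their own bids could not influence.

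## 3. An illustrative case study

We use the three-area network of [1], with links $e_1=(a_1,a_2)$, $e_2=(a_2,a_3)$, and $e_3=(a_1,a_3)$. The levels are $\{0,0.1,0.2,0.3,0.4\}$, the default is $\chi'=0$, and bids are normalized.

First, the treatment of ties in Definition 4 cannot be strengthened. Let each area bid $1$ if one of its links is at $0.4$ and the other at $0$. Let it bid $0$ at the default and $-10$ otherwise. There are three optimal allocations, each opening a single link, with total bid $2$. Every VCG utility is $2-2=0$.

Modify the VCG mechanism at this profile alone, selecting $\chi'$ with zero payments. Each area still receives its view of an optimal allocation, namely the one that opens the opposite link. By Theorem 2, the modified mechanism is DSIC, individually rational, and unanimous. Yet the allocation it selects has total bid $0$.

Second, three levels cannot be replaced by two. Remove $e_2$ and restrict $e_3$ to $\{0,0.4\}$. Permit $e_3$ to open only if $b_{a_3}(0.4)>0$. Subject to this restriction, maximize $b_{a_1}+b_{a_2}$, breaking ties in a fixed order. Pay each of $a_1,a_2$ the other's bid at the selected allocation, and pay $a_3$ nothing.

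Areas $a_1,a_2$ face a Groves mechanism on a feasible set that they cannot influence. Area $a_3$ can only give or withhold consent. The mechanism is therefore DSIC, individually rational, and unanimous. It is affine on $\{a_1,a_2\}$, as Theorem 1 requires. It is not affine on $A$, because the options of $a_3$ depend on the other bids.

In summary, local valuations give a designer of deterministic, truthful, individually rational markets no freedom beyond affine maximization once negotiable links connect the network. Our proofs use the full space of continuous bids, and do not cover bounded or concave bid spaces or randomized mechanisms. We also leave open whether Theorem 2 extends to two-level links that lie on cycles, and whether surjectivity alone can replace negotiability in the product markets of Theorem 2.

## Appendix A. Proofs of (F1), (F2), and Lemma 1

*(F1).* The maxima decrease to a limit $L\ge\max(\phi+g)$. Suppose maximizers $y_k$ converge to $y$ along a subsequence. For every fixed $l$, upper semicontinuity gives
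$$(\phi_l+g)(y)\ge\limsup_k(\phi_l+g)(y_k)\ge L.$$
Letting $l\to\infty$ gives $(\phi+g)(y)\ge L$. Compactness guarantees such a subsequence, so both claims follow.

*(F2).* Let $m(r)$ be the maximum of $g(x)-g(y)$ over $x\in Y$ with $\max_ad(x_a,y_a)\le r$. This function is bounded, nonnegative, and nondecreasing, and it tends to $0$ as $r\downarrow0$. Hence
$$\omega(r)=r+\int_1^2m(rt)\,dt$$
is continuous, vanishes at $0$, and exceeds $m(r)$ for $r>0$. Take $\phi(x)=-\sum_a\omega(d(x_a,y_a))$.

*Lemma 1(i).* The menu is an infimum of continuous functions, so it is upper semicontinuous. By definition, $U_a\ge b_a+g_a$ pointwise. If a bid obtains $y$ with payment $p$, then DSIC gives $g_a(y)\ge-p$, and that bid gives equality in the infimum. This proves the formula for $U_a$ and shows that every obtainable view is an option. Every option is obtainable by (F2). The statement on individual rationality follows from the definition of $g_a(\chi'_a)$.

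*Lemma 1(ii).* If the mechanism is affine, (2) shows that $W$ is a potential. Conversely, let $W$ be a potential and put $h_a=W-\lambda_aU_a$, so that (2) holds. By (i), $W$ is max-linear, and hence monotone, in each bid. On $\prod_{a\in S}X_a$, define the upper semicontinuous function
$$\kappa(x)=\inf_{\mathcal B_S}\Big[W(\mathcal B_S)-\sum_a\lambda_ab_a(x_a)\Big].$$
Clearly $W(\mathcal B_S)\ge\max_x[\sum_a\lambda_ab_a(x_a)+\kappa(x)]$.

For the reverse inequality, let a real number $\tau$ exceed this maximum. For each $x$, some profile $\mathcal B'_S$ satisfies
$$W(\mathcal B'_S)+\sum_a\lambda_a(b_a-b'_a)(x_a)<\tau.$$
After adding constants to its bids, we have $W(\mathcal B'_S)<\tau$ and $b'_a(x_a)>b_a(x_a)$ for all $a$. By compactness, a finite family $\mathcal F$ contains such a profile for every $x$.

For $y\in X_a$, let $q_{a,y}$ be the pointwise minimum of those bids $b'_a$ from $\mathcal F$ that satisfy $b'_a(y)>b_a(y)$. Only finitely many functions arise, and $b_a\le\bigvee_yq_{a,y}$. For each $x$, the profile $\{q_{a,x_a}\}_a$ lies below a member of $\mathcal F$. Monotonicity and max-linearity give
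$$W(\mathcal B_S)\le\max_xW(\{q_{a,x_a}\}_a)<\tau.$$
This proves (1) with the maximum over the full product.

Both sides of (3), again taken over the full product, are upper semicontinuous in $y$. Adding $\lambda_ab_a(y)$ to either side and maximizing gives $\lambda_aU_a$. So they agree by (F1). By (i), $\chi_a^*$ is then the $a$-component of a maximizer.

Finally, if $\kappa(x)$ is finite, (F2) gives bids for which $x$ is the unique maximizer. For these bids, $x=(\chi_a^*)_{a\in S}\in X_S$. All maxima can therefore be restricted to $X_S$. ∎

## Appendix B. Proof of Corollary 2

*(i)* Fix $a$, $\mathcal B_{-a}$, and $y\in X_a$. Let $K$ bound the absolute value of the other areas' total gain. Choose $M$ with $\gamma(M-K)-C>K$ and $M>K+C$. Let $a$ bid
$$b^k=M\max\{0,1-k\,d(\cdot,y)\},$$
and denote its view by $y_k$.

For large $k$, we have $b^k(y_k)>0$. Suppose otherwise. If $y\ne\chi'_a$, the realized gain is at most $K$ while the maximum is at least $M-K$. If $y=\chi'_a$, the realized gain is at most $K-M$ while the maximum is nonnegative. Both cases violate the guarantee.

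Hence $y_k\to y$. Moreover,
$$g_a(y_k)=U_a(b^k,\mathcal B_{-a})-b^k(y_k)\ge U_a(0,\mathcal B_{-a})-M.$$
By upper semicontinuity, $y$ is an option. Since every view is always an option, the veto property holds and every link is negotiable. Theorem 1 applies.

*(ii)* Suppose $e=(a,c)$ is negotiable, and let $s$ be a reachable nondefault level. Choose a continuous $\eta$ with values in $[0,1]$, with $\eta(s)=1$ and $\eta(\chi'_e)=0$. Let both ends add $t\eta_e$ to their bids, and let $t\to\infty$.

Let $z$ be an option of $c$ at level $s$. Individual rationality gives $g_c(\chi'_c)\ge0$, so (5) implies $g_c(z)\ge\rho t-O(1)$. Thus $U_c\ge(1+\rho)t-O(1)$. The bid of $c$ is at most $t+O(1)$ everywhere, so $p_c\to-\infty$. By symmetry, $p_a\to-\infty$. By individual rationality, every other area pays at most the oscillation of its fixed bid. The deficit is therefore unbounded. ∎
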